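# What Anonymity Is Worth in Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private Information Retrieval (PIR) becomes cheaper when $u$ users mix their requests in an anonymity system and accept some leakage. We characterize this trade-off for one-round information-theoretic systems. Every system with $k$ requests per user can be replaced by plain lookups in a precomputed table, hidden among uniform dummy lookups. At a constant success rate, this costs a factor $O(k^4)$ in users and a constant factor in leakage. We deduce that anonymity and non-collusion are interchangeable at an exact rate. For constant $k$, constant-size answers and polynomially many users, the optimal leakage exponent in $u$ is $(t_k+1)/2$, where $t_k$ is the number of colluding servers that $k$-server PIR with logarithmic-length requests can tolerate. Any polynomial improvement over naive dummies is therefore equivalent to constant-query locally decodable codes of polynomial length. We also prove unconditional lower bounds, tight for one and two requests.

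## 1 Introduction

Information-theoretic PIR [2] needs several servers that do not collude. An anonymity system offers a different resource: other users, among whose requests one's own can be hidden. Toledo, Danezis and Goldberg [1] proposed to lower the cost of PIR by combining this resource with a differentially private notion of leakage. They showed that neither dummy requests nor anonymity suffices alone, and that their naive composition needs a very large volume of traffic. They then argued, by an average-case calculation, that anonymity reduces the leakage of any $\epsilon$-private mechanism like $1/u$.

This leaves a basic question. For a given cost per user, how much privacy can a crowd of $u$ users provide? The design space is large. Requests may be arbitrarily long, dummies may be correlated with each other and with the query, and the server may encode the database after seeing the whole batch.

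We show that this space collapses to one mechanism, the naive composition of [1] run on an encoded database. Our results are the following.

- **Naive dummies are universal.** Every system with $u$ users and $k$ requests each yields one that reads a fixed table of $8uk$ entries and adds uniform dummies, with comparable leakage (Security Theorem 1).
- **One tolerated colluder is worth a factor $\sqrt u$.** With a constant number $k$ of short answers and polynomially many users, the best leakage exponent is exactly $(t_k+1)/2$ (Equivalence Theorem). In particular, it is always a multiple of $1/2$.
- **The two resources do not add up.** In the multi-server model of [1], with polynomial storage and at least $k$ servers, either the honest servers already give zero leakage or they do not improve the exponent at all (Vulnerability Theorem 1).
- **Unconditional bounds.** We prove a lower bound for every $k$, and find the optimal leakage up to a constant for $k=1,2$ (Vulnerability Theorems 2 and 3).
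- **A square-root law.** Naive dummies leak about $\sqrt{n/u}$ on $n$ records. A constant number of requests can beat this by a power of $n$ if and only if constant-query locally decodable codes of polynomial length exist (Vulnerability Theorem 4).

Section 2 fixes the model. Section 3 proves universality, Section 4 relates anonymity to non-collusion, and Section 5 derives the lower bounds. Sections 6 and 7 compare the results and conclude. The longer proofs are in the appendix.

### 1.1 Related Work

Ishai, Kushilevitz, Ostrovsky and Sahai [3] introduced PIR from anonymity. They hide the requests of a collusion-resistant scheme among random noise, under a computational assumption. Ishai, Kelkar, Lee and Ma [4] gave the first information-theoretic single-server scheme in this *shuffle model*, with $O(n^\gamma)$ communication and inverse-polynomial error for polynomially many users. Gascón et al. [5] give efficient computational variants. These works turn multi-server PIR into anonymous PIR, and the easy direction of our equivalence follows that idea. We know of no earlier reduction in the opposite direction.

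Patel, Persiano and Yeo [6] prove lower bounds for differentially private retrieval by one user from uncoded records. Albab et al. [7] amortize server work over batches using several servers. Our bounds allow anonymity and arbitrary encodings.

For single messages, shuffling amplifies differential privacy at rate $u^{-1/2}$ [8, 9]. The mixture argument in our Decomposition Lemma is related to the blanket and clone decompositions of those papers. For several messages, the closest converse is due to Ghazi, Manurangsi, Pagh and Velingker [10]. They compare the laws of a few of a user's messages, and show that secure aggregation has error at least $(10uk)^{-5k}$. We need the exact power of $u$ in such a comparison, as well as a way to shorten the requests.

Katz and Trevisan [11] connected multi-server PIR to locally decodable codes (LDCs). Binary two-query LDCs have exponential length [12]. Ball, Podolskii and Prior [15] recently obtained three-query length $\exp(2^{O((\log\log n)^2)})$, and list polynomial length with constantly many queries as open.

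## 2 Definitions and Leakage

### 2.1 Notation

**Entities.** A server holds $x\in\{0,1\}^n$, with records numbered $0,\dots,n-1$. In an *anonymous PIR system*, a user with query $i$ draws $k$ requests from a finite set $X$, according to a law $P_i$ on $X^k$. Users have independent private coins, and pad with a blank request if they need fewer than $k$.

The anonymity system gives the server the *batch*: all requests, in uniformly random order. The server returns $b$ bits per request, which are routed back to the sender. The answers may be any function of $x$ and the whole batch. We do not bound $|X|$ or any party's computation.

**Success.** A system has *success* $\rho>0$ if, for uniform $x$ and $i$, the user outputs $x_i$ with probability at least $(1+\rho)/2$. This must hold whatever the number and the queries of the other users. The proviso is automatic if each answer depends only on its own request and $x$. We choose this weak notion so that our lower bounds cover systems that err or abort.

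**Tables.** A *table scheme* consists of an encoding $C:\{0,1\}^n\to(\{0,1\}^b)^N$ and laws $D_0,\dots,D_{n-1}$ on $k$-element subsets of $[N]$. A user with query $i$ reads the entries in $T\sim D_i$. For $W\subseteq[N]$, put
$$\mathrm{val}_i(W)=\max_f\ \big(2\Pr_x[f(C(x)_W)=x_i]-1\big).$$
This lies in $[0,1]$ and is monotone in $W$. The success of the scheme is $\mathbb E_i\,\mathbb E_{T\sim D_i}\mathrm{val}_i(T)$.

For a signed measure $\mu$ on $k$-element sets and $\lambda>0$, define
$$\mu[A]=\sum_{T\supseteq A}\mu(T),\qquad \|\mu\|_{(\lambda)}^2=\sum_{A\subseteq[N]}\lambda^{-|A|}\,\mu[A]^2 .$$
This is a Euclidean norm, and only sets with $|A|\le k$ contribute. By Cauchy–Schwarz,
$$\sum_{|A|=t}|\mu[A]|\le(\lambda N)^{t/2}\|\mu\|_{(\lambda)}.\tag{1}$$
We write $\|\mu\|_1$ for the total absolute mass of a signed measure.

**Multi-server PIR.** In a *$k$-server scheme*, a single user sends one request to each of $k$ servers. Success is defined as above. The scheme is *$t$-private* if the joint law of any $t$ requests does not depend on $i$. Listing all answers of all servers gives a table scheme with $N=k|X|$.

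### 2.2 Privacy Definition

**Threat model.** The adversary is unbounded and passive. Except in Section 4.3, it controls the only server and sees the whole batch. As in the game of [1], a target user has query $i$ or $j$, and the other $u-1$ users have a common query known to the adversary.

**Privacy Definition 1.** *A system has leakage at most $\delta$ if, for all choices of these queries, the two laws of the batch are within statistical distance $\delta$.*

An $(\epsilon,\delta')$-private system, with the privacy inequality required for all events, has leakage at most $\epsilon+\delta'$. Our lower bounds therefore apply to $\epsilon$-private PIR. They also apply to the stronger definition of [4], in which all queries may change at once. Our constructions are secure for arbitrary queries of the other users.

Throughout, a family has one member for every sufficiently large $n$.

**Privacy Definition 2.** *Fix $k$.*

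- *A family of anonymous systems with $k$ requests is **polynomial** if $n\le u\le n^{O(1)}$, $b=O(1)$ and $\rho=\Omega(1)$. The **leakage exponent** $\beta_k$ is the supremum of those $\beta$ for which some polynomial family has leakage at most $u^{-\beta}$.*
- *A family of $k$-server schemes is **short** if $|X|\le n^{O(1)}$, $b=O(1)$ and $\rho=\Omega(1)$. The **collusion threshold** $t_k$ is the largest $t\in\{0,\dots,k\}$ for which a short $t$-private family exists.*

Note that a polynomial family may use requests of any length.

## 3 Naive Dummies Are Universal

### 3.1 Table Lookups with Dummy Requests

> **Algorithm 1: Anonymous Table Lookup (User)**
>
> Input: query $i$; number of dummies $p$.
> 1. Draw $T\sim D_i$.
> 2. Draw $p$ independent uniform positions of $[N]$.
> 3. Request all $k+p$ positions separately through the anonymity system.
> 4. Decode $x_i$ from the entries in $T$.

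**Security Lemma 1.** *Let $D,D'$ be laws on $k$-element subsets of $[N]$. Shuffle a set drawn from $D$ or from $D'$ with independent uniform dummies. The statistical distance between the two cases is at most*

1. *$\frac12\|D-D'\|_{(\lambda)}$, if the number of dummies is Poisson with mean $\lambda N$;*
2. *$\|D-D'\|_{(\lambda)}$, if the number of dummies is fixed and at least $2\lambda N$.*

*Proof.* This is a second-moment calculation; see Appendix A.1. ∎

### 3.2 Decomposing an Arbitrary System

Our central step is a converse to this lemma. The table will be the list of answers to one batch. A user will read the positions that the target *might have* occupied in that batch, sampled from the adversary's posterior.

**Decomposition Lemma.** *Let $P,P',R$ be laws on $X^k$, and let $\delta\ge2^{-u}$. Suppose that, with $u-1$ other users drawing from $R$, the batches for a target drawing from $P$ and from $P'$ are within statistical distance $\delta$.*

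*Now take $8u-1$ other users and put $N=8uk$. Let $S\in X^N$ be the batch and $\mathsf T\subseteq[N]$ the positions of the target's requests. Define $\mu_s(T)=\Pr[S=s,\mathsf T=T]$ under $P$, and $\mu'_s$ likewise under $P'$. Then*
$$\sum_{s\in X^N}\|\mu_s-\mu'_s\|_{(k^3)}\le36\,\delta .$$

*Proof.* See Appendix A.2. ∎

The hypothesis concerns only the batch, whereas the conclusion concerns the target's hidden positions. The proof links them as follows. The adversary attaches a slightly biased random sign to every request. It then adds simulated users whose signs cancel the bias of the real background users. Only the target remains biased, so the Fourier coefficients of the resulting view are, up to scaling, the numbers $\mu_s[A]$.

**Security Theorem 1 (Universality).** *Suppose an anonymous PIR system has $u$ users, $k$ requests, $b$-bit answers, success $\rho$ and leakage at most $\delta$, where $2^{-u}\le\delta\le\rho/4$. Then there is a table scheme for the same $n$ records, with $8uk$ entries of $b$ bits, $k$ reads and success $\rho/2$, such that*
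$$\|D_i-D_0\|_{(k^3)}\le160\,\delta/\rho\quad\text{for all } i.\tag{2}$$
*Algorithm 1 on this table has leakage at most $320\,\delta/\rho$ whenever the users send at least $16k^4u$ dummies in total.*

*Proof.* See Appendix A.3. ∎

**Costs.** One may use $16k^4u$ users with one dummy each, or the original $u$ users with $16k^4$ dummies each. A request has $\lceil\log_2 8uk\rceil$ bits and costs the server one table access, however expensive the original server was. The laws $D_i$ need not be efficiently samplable.

## 4 Anonymity and Non-Collusion

### 4.1 Converting in Both Directions

To keep the number of requests at exactly $k$, we use a variant of Algorithm 1.

> **Algorithm 2: Lookup or Cover (User)**
>
> Input: query $i$.
> 1. With probability $1/2$, anonymously request $T\sim D_i$ and decode.
> 2. Otherwise, anonymously request $k$ independent uniform positions and output a random bit.

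This halves the success. Let $u\ge8N$. By Hoeffding's inequality, at least $u/4$ of the other users send dummies, except with probability $e^{-u/16}$. Conditioning on who sends dummies and applying Security Lemma 1 bounds the leakage by
$$\max_{i,j}\|D_i-D_j\|_{(u/8N)}+e^{-u/16}.\tag{3}$$

**Security Theorem 2.** *On the table of a $t$-private $k$-server scheme, with $u\ge8N$ users, Algorithm 2 has leakage at most*
$$2^{(k+1)/2}\,(8N/u)^{(t+1)/2}+e^{-u/16}.$$

*Proof.* Privacy gives $D_i[A]=D_j[A]$ for $|A|\le t$. For the other sets, use $(D_i[A]-D_j[A])^2\le D_i[A]+D_j[A]$ and $\sum_AD_i[A]=2^k$. Thus $\|D_i-D_j\|^2_{(\lambda)}\le2^{k+1}\lambda^{-(t+1)}$ for $\lambda\ge1$. Apply (3). ∎

**Security Theorem 3.** *Assume the hypotheses of Security Theorem 1, and let $1\le m\le n$. There is a $k$-server scheme for $m$ records with $8uk$ possible requests, $b$-bit answers and success $\rho/4$, together with a fixed law $P_*$ on request tuples, with the following property. For every query and every $t\le k$, the law of any $t$ requests differs from the corresponding marginal of $P_*$, in $\|\cdot\|_1$, by at most*
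$$\tau_t=\frac{960\,\delta}{\rho^2}\,(8k^4u)^{t/2}\sqrt{\frac mn}.$$

*Proof.* See Appendix A.4. ∎

### 4.2 The Exact Leakage Exponent

We need two auxiliary facts. The first removes a small privacy error, in the spirit of Alon, Goldreich and Mansour [17].

**Security Lemma 2.** *Suppose a $k$-server scheme for $m$ records has success $\rho$. Suppose also that, for every query, all its marginals on $t$ servers are within $\tau$ of those of a fixed law $P_*$, in $\|\cdot\|_1$. Then there is a $t$-private scheme with one more possible request, the same answer length, and success $\rho/(1+3^km\tau)$.*

The second collects known reductions [11, 12, 13]. A *$q$-query LDC* is a binary code in which every message bit can be recovered with constant advantage from $q$ non-adaptive reads, even after a constant fraction of the codeword is corrupted.

**Security Lemma 3.** *Fix $q,b,\rho,c$. Suppose $m$ records are retrieved with success $\rho$ by reading at most $q$ entries of a table with $N$ entries of $b$ bits. Suppose entry $a$ is read with probability at most $w(a)$ under every query, where $\sum_aw(a)\le c$. Then there is a $q$-query LDC with $\Omega(m)$ message bits and length $O(N)$. If $q=2$, then $m=O(\log N)$.*

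*Proofs.* See Appendix A.5. ∎

**Equivalence Theorem.** *Fix $k\ge1$. Then $t_k<k/2$, and:*

1. *There is a constant $C$ such that, for all large $n$ and all $u\ge n^C$, some system with $k$ requests, $b=O(1)$ and $\rho=\Omega(1)$ has leakage $O\big((n^C/u)^{(t_k+1)/2}\big)$.*
2. *For every $\gamma>0$, no polynomial family with $k$ requests has leakage at most $n^{1/2-\gamma}\,u^{-(t_k+1)/2}$.*

*Consequently,*
$$\beta_k=\frac{t_k+1}{2}.$$

*Proof.* Suppose $2t_k\ge k$. Split the servers of a short $t_k$-private scheme into two groups of size at most $t_k$, and treat the requests to each group as one request. Each of these two requests has a law independent of the query, and the table has polynomial size. Security Lemma 3 gives $n=O(\log n)$, a contradiction. Hence $t_k<k/2$.

Part 1 is Security Theorem 2.

For part 2, put $t=t_k+1\le k$, and assume without loss of generality that $\gamma\le1/2$. Suppose such a family exists. Since $u\ge n$, the number $\delta=n^{1/2-\gamma}u^{-t/2}$ lies in $[2^{-u},\rho/4]$ for large $n$. Apply Security Theorem 3 with $m=\lfloor n^{2\gamma/3}\rfloor$. Then
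$$m\tau_t=O(m^{3/2}n^{-\gamma})=O(1).$$
Security Lemma 2 gives a $t$-private scheme with constant success and $8uk+1=m^{O(1)}$ possible requests. As $n$ grows, $m$ takes every large integer value. We have built a short $(t_k+1)$-private family, a contradiction.

Taking $u$ to be a large power of $n$ in part 1 gives $\beta_k\ge(t_k+1)/2$. Part 2 with $\gamma=1/2$ gives the reverse inequality. ∎

In particular, with polynomially many users, $k$ requests attain the exponent $1$ suggested in [1] exactly when $t_k\ge1$.

### 4.3 Adding Honest Servers

In [1] there are $d$ servers, of which any $d_a$ may be corrupt. Each request is addressed to one server, and the adversary sees the shuffled requests sent to corrupt servers. To measure server work, we let each request read one $O(1)$-bit entry of a precomputed table of polynomial size.

**Vulnerability Theorem 1.** *Fix $k\le d$ and $1\le d_a\le d$. If $d_a\le t_k$, zero leakage is achievable without anonymity. If $d_a>t_k$, the leakage exponent of polynomial families in this model is $(t_k+1)/2$, as it is with no honest server.*

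*Proof.* See Appendix A.6. ∎

## 5 Limits of Low-Cost Systems

The first bound holds for all $k$, constant or not.

**Vulnerability Theorem 2.** *Every anonymous PIR system with $kb\le\rho^2n/64$ and leakage at most $\delta$ satisfies*
$$\max\{\delta,2^{-u}\}\ \ge\ \frac{\rho^2}{320}\,\min\left\{1,\left(\frac{\rho^2n}{512\,b\,k^4u}\right)^{k/2}\right\}.$$

*Proof.* See Appendix A.7. ∎

For example, take constant success, polylogarithmic answers and $n\le u\le n\,\mathrm{polylog}\,n$. Leakage $1/n$ then requires $\Omega(\log n/\log\log n)$ requests per user. For fixed $n$ and $u\to\infty$, the power $u^{-k/2}$ is attained: apply Security Theorem 2 to the $(k-1)$-private XOR scheme of [2].

**Vulnerability Theorem 3.** *Fix $b\ge1$ and $0<\rho\le1/2$. Let $n\to\infty$ with $u\ge n^2$ and $\log u=o(n)$. The optimal leakage is*
$$\Theta\Big(\sqrt{\tfrac nu}\Big)\ \text{ for } k=1,\qquad \Theta\Big(\sqrt{\tfrac n{u\log u}}\Big)\ \text{ for } k=2 .$$

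*Proof.* See Appendix A.8. ∎

For a larger constant number of requests there are only two possibilities. Either naive dummies admit no polynomial improvement, or every polynomial rate of decay is achievable.

**Vulnerability Theorem 4 (Square-root law).** *The following are equivalent.*

- *(a) For some constants $k$ and $\gamma>0$, a polynomial family has leakage at most $n^{-\gamma}\sqrt{n/u}$.*
- *(b) Constant-query LDCs of polynomial length exist.*
- *(c) The exponents $\beta_k$ are unbounded.*

*Proof.* See Appendix A.9. ∎

## 6 Comparative Evaluation

Table 1 collects the results for constant $k$, constant answer length and constant success, under the hypotheses of the corresponding theorems.

| Requests | Setting | Optimal leakage | Attained with dummies and |
|---|---|---|---|
| $1$ | $n^2\le u\le2^{o(n)}$ | $\Theta(\sqrt{n/u})$ | uncoded records |
| $2$ | $n^2\le u\le2^{o(n)}$ | $\Theta(\sqrt{n/(u\log u)})$ | parities of small blocks |
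| $k$ | polynomial $u$ | exponent $(t_k+1)/2$ | short $t_k$-private PIR |
| $k$ | polynomial $u$ and storage, $d_a>t_k$ | exponent $(t_k+1)/2$ | the same, on one server |
| $k$ | fixed large $n$, $u\to\infty$ | $\Theta(u^{-k/2})$ | the XOR scheme of [2] |

*Table 1: Optimal leakage of anonymous PIR.*

Every optimum is attained with uniform dummies, and only the encoding changes from row to row. Since $t_k<k/2$, the exponent for polynomial crowds is at most $\lceil k/2\rceil/2$, roughly half of its value for unlimited crowds. An analysis that fixes $n$ and lets $u\to\infty$ therefore overstates the benefit of anonymity for every $k\ge2$.

**Practical values.** The reference scenario of [1] has $n=10^6$. With one request, leakage $10^{-2}$ needs about $n/\delta^2=10^{10}$ users, up to a constant that we have not optimized. A second request saves only a logarithmic factor in users. The heavy traffic observed in [1] for the naive composition is thus inherent at this cost per user.

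## 7 Conclusions

Designing one-round anonymous PIR amounts to choosing an encoding of the database, since uniform dummies are then optimal up to the losses in Security Theorem 1. With constantly many requests and polynomially many users, the encodings that reduce the leakage exponent's denominator $u^{\beta}$ further are exactly those of collusion-resistant PIR: each tolerated colluder divides the leakage by $\sqrt u$.

We do not determine $t_k$ for $k\ge3$. By Vulnerability Theorem 4, deciding whether it is ever positive is the open problem of polynomial-length LDCs. Our results also do not cover interaction, computational privacy, or bounds on only the expected number of requests.

## A Proofs of Theorems

### A.1 Proof of Security Lemma 1

A shuffled batch carries the same information as its histogram. In the Poisson case, the dummy histogram $Z$ has independent Poisson$(\lambda)$ coordinates. The density of $Z+\mathbf 1_T$ with respect to the law of $Z$ is
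$$\prod_{a\in T}\frac{z_a}\lambda=\sum_{A\subseteq T}\ \prod_{a\in A}\Big(\frac{z_a}\lambda-1\Big).$$
The products on the right are orthogonal, with second moments $\lambda^{-|A|}$. After averaging over $T$, the two densities therefore differ by exactly $\|D-D'\|_{(\lambda)}$ in $L^2$. Statistical distance is at most half of this, which proves part 1.

Let $\Delta(r)$ be the distance with exactly $r$ dummies. It is non-increasing, because the adversary can add dummies itself. The batch size reveals the number $M$ of dummies, so the distance in part 1 equals $\mathbb E\,\Delta(M)$. If $r\ge2\lambda N$, Markov's inequality gives $\Pr[M\le r]\ge1/2$. Hence $\Delta(r)\le2\,\mathbb E\,\Delta(M)$, which proves part 2. ∎

### A.2 Proof of the Decomposition Lemma

Put $\theta=1/k$. In the experiment with $8u$ users, attach an independent sign $\pm1$ to every request. The target's signs have mean $\theta$, and all other signs have mean $0$. The *signed batch* is $(S,\xi)$, where $\xi\in\{\pm1\}^N$.

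**Step 1: the signed batches under $P$ and $P'$ are within distance $2\delta$.**

Let $U$ be the uniform law on $\{\pm1\}^k$, and let $B$ be the product law with means $\theta$. Pointwise, $B\le(1+1/k)^kU\le3U$. Hence
$$U=\tfrac13B+\tfrac23B'$$
for a probability law $B'$. We may thus generate the other users' signs by *marking* each user independently with probability $1/3$. Marked users draw their signs from $B$, and unmarked users from $B'$.

Condition on the marks, and suppose at least $u-1$ users are marked. Choose $u-1$ of them. Together with the target they form a batch of $u$ users in which *every* request has an independent sign of mean $\theta$.

The signed batch can therefore be generated from the unsigned $u$-user batch: attach such signs, add the remaining users with their signs, and reshuffle. This procedure is the same for $P$ and $P'$. So the conditional distance is at most $\delta$.

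The number $Y$ of marked users satisfies
$$\Pr[Y\le u-2]\le4^{u-2}\,\mathbb E\,4^{-Y}=4^{u-2}(3/4)^{8u-1}\le2^{-u}\le\delta.$$
Averaging over the marks proves the claim.

**Step 2: the distance as a sum of norms of polynomials.**

Write $\xi^A=\prod_{a\in A}\xi_a$. Under $P$, the probability of $(s,\xi)$ is
$$2^{-N}\sum_T\mu_s(T)\prod_{a\in T}(1+\theta\xi_a)=2^{-N}\sum_A\theta^{|A|}\mu_s[A]\,\xi^A .$$
Define
$$g_s(\xi)=\sum_A\theta^{|A|}\,(\mu_s-\mu'_s)[A]\;\xi^A,$$
a polynomial of degree at most $k$. With norms taken under uniform $\xi$, Step 1 says that
$$\sum_s\|g_s\|_{L^1}\le4\delta.\tag{4}$$

**Step 3: from $L^1$ to the coefficients.**

We use two standard forms of Bonami's hypercontractive inequality [16, Chapter 9]. If $g=\sum_Ac_A\xi^A$ has degree at most $k$, then
$$\|g\|_{L^4}\le3^{k/2}\|g\|_{L^2},\qquad\Big(\sum_Ak^{-|A|}c_A^2\Big)^{1/2}\le\|g\|_{L^{1+1/k}}.$$
The first, combined with Hölder's inequality $\|g\|_{L^2}\le\|g\|_{L^1}^{1/3}\|g\|_{L^4}^{2/3}$, gives $\|g\|_{L^2}\le3^k\|g\|_{L^1}$. A second use of Hölder's inequality gives
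$$\|g\|_{L^{1+1/k}}\le\|g\|_{L^1}^{\frac{k-1}{k+1}}\,\|g\|_{L^2}^{\frac2{k+1}}\le9\,\|g\|_{L^1}.$$
For $g=g_s$ we have $\sum_Ak^{-|A|}c_A^2=\|\mu_s-\mu'_s\|^2_{(k^3)}$. Hence $\|\mu_s-\mu'_s\|_{(k^3)}\le9\|g_s\|_{L^1}$. Summing over $s$ and using (4) finishes the proof. ∎

### A.3 Proof of Security Theorem 1

Write $\|\cdot\|$ for $\|\cdot\|_{(k^3)}$. Run the system with $8u$ users, where the target has query $i$ and all others have query $0$. Let $\mu_{i,s}$ be the measure from the Decomposition Lemma, and let $\pi_i(s)$ be its total mass. Put $D_{i,s}=\mu_{i,s}/\pi_i(s)$, choosing an arbitrary law on $k$-element sets when $\pi_i(s)=0$.

Adding users cannot increase leakage, so $\|\pi_i-\pi_0\|_1\le2\delta$. A point mass has norm $(1+k^{-3})^{k/2}\le\sqrt2$, and by convexity every probability law has norm at most $\sqrt2$. Moreover,
$$\pi_0(s)\,(D_{i,s}-D_{0,s})=(\mu_{i,s}-\mu_{0,s})+(\pi_0(s)-\pi_i(s))\,D_{i,s}.$$
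The Decomposition Lemma now gives
$$\mathbb E_{s\sim\pi_0}\|D_{i,s}-D_{0,s}\|\le36\delta+2\sqrt2\,\delta\le40\delta.$$
Call $(i,s)$ *bad* if this norm exceeds $160\delta/\rho$. For each $i$, this has $\pi_0$-probability at most $\rho/4$.

Let $C_s(x)$ be the list of the server's answers to the batch $s$. Let $v(i,s)\in[0,1]$ be the mean of $\mathrm{val}_i(T)$ for the table $C_s$ and $T\sim D_{i,s}$.

The users' coins and the shuffle are independent of $x$. Once they are fixed, the target's output is a function of $C_S(x)_{\mathsf T}$. Therefore
$$\mathbb E_i\,\mathbb E_{s\sim\pi_i}\,v(i,s)\ge\rho.$$
Replacing $\pi_i$ by $\pi_0$ loses at most $\delta\le\rho/4$. Discarding bad pairs loses at most another $\rho/4$. So some $s$ satisfies
$$\mathbb E_i\big[v(i,s)\,\mathbf 1_{(i,s)\text{ not bad}}\big]\ge\rho/2 .$$

Take $C=C_s$. Set $D_i=D_{0,s}$ if $(i,s)$ is bad, and $D_i=D_{i,s}$ otherwise. This scheme has success $\rho/2$ and satisfies (2).

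Finally, $16k^4u=2k^3N$, and the other users' real requests are independent of the target's query. Security Lemma 1 and the triangle inequality give leakage at most $320\delta/\rho$. ∎

### A.4 Proof of Security Theorem 3

Start from the table of Security Theorem 1. Put $\eta=160\delta/\rho$ and $D_*=\mathbb E_iD_i$, and keep the norm $\|\cdot\|=\|\cdot\|_{(k^3)}$. The mean minimizes mean squared distance, so $\mathbb E_i\|D_i-D_*\|^2\le\eta^2$.

We shrink these distances by merging records. Choose uniformly random disjoint groups $G_1,\dots,G_m$, each of $g=\lfloor n/m\rfloor\ge n/(2m)$ records, and a uniform $z\in\{0,1\}^n$. Encode $y\in\{0,1\}^m$ as $C(x)$, where $x_i=y_h\oplus z_i$ for $i\in G_h$, and $x_i=z_i$ outside the groups. To retrieve $y_h$, read a set drawn from
$$F_h=\frac1g\sum_{i\in G_h}D_i .$$

A predictor for $x_i$ with $i\in G_h$ gives one for $y_h$. On average over $z$, the string $x$ is uniform. Hence the expected success of the new scheme is at least $\rho/2$.

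Each group is a sample without replacement, so $\mathbb E\|F_h-D_*\|^2\le\eta^2/g$. By Markov's inequality, $\|F_h-D_*\|$ exceeds $4\eta/(\rho\sqrt g)$ with probability at most $\rho/4$. Replace every such $F_h$ by $D_*$. The expected success is still at least $\rho/4$, and we fix groups and $z$ that attain this. Now, for all $h$,
$$\|F_h-D_*\|\le\frac{4\eta}{\rho\sqrt g}\le\frac{960\,\delta}{\rho^2}\sqrt{\frac mn}.$$

Give the table to $k$ servers, and send them the $k$ positions in uniformly random order. Define $P_*$ from $D_*$ in the same way. Any $t$ servers receive a given tuple of distinct positions, with underlying set $A$, with probability $F_h[A]\,(k-t)!/k!$. The $\|\cdot\|_1$-distance to the marginal of $P_*$ is therefore
$$\binom kt^{-1}\sum_{|A|=t}\big|(F_h-D_*)[A]\big|.$$
By (1) with $\lambda N=8k^4u$, this is at most $\tau_t$. ∎

### A.5 Proofs of Security Lemmas 2 and 3

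**Security Lemma 2.** Add a request $\bot$ with a constant answer. Let $E_j$ be the operator on signed measures that overwrites coordinate $j$ with $\bot$. These operators commute, are idempotent, and do not increase $\|\cdot\|_1$. The operators
$$\Pi_J=\prod_{j\in J}(1-E_j)\prod_{j\notin J}E_j\qquad(J\subseteq[k])$$
sum to the identity. If $P_i$ is the law of the requests for query $i$, put
$$\nu_i=\sum_{|J|\le t}\Pi_J(P_i-P_*).$$
The hypothesis gives $\|\nu_i\|_1\le\sum_{|J|\le t}2^{|J|}\tau\le3^k\tau$.

Let $K$ be a set of at most $t$ servers. Every $J$ with $|J|>t$ contains some $j\notin K$, and $E_j\Pi_J=0$. Hence $P_i-P_*-\nu_i$ has zero marginal on $K$.

Let $M=\sum_i|\nu_i|$, and consider the measure $P_i-\nu_i+M$. It dominates $P_i$ pointwise. Its marginal on $K$ equals that of $P_*+M$, which does not depend on $i$. Its total mass is $1+\|M\|_1\le1+3^km\tau$. Normalizing gives a $t$-private scheme. Since $\mathrm{val}_i\ge0$, the success drops by at most this factor. ∎

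**Security Lemma 3.** We use two published results.

- Briët, Dvir and Gopi [13]: suppose a binary code of length $N'$ for $m$ bits has $q$-query decoders that read each position with probability $O(1/N')$, and that have constant advantage on average over the message and the index. Then there is a $q$-query LDC of length $O(N')$ for $\Omega(m)$ bits.
- Kerenidis and de Wolf [12]: a two-query LDC for $m$ bits has length $2^{\Omega(m)}$.

Replace each entry of the table by its $2^b$ parities. Expand a $\pm1$-valued predictor in its at most $2^{qb}$ Fourier characters. Its coefficients have absolute value at most $1$. So some character, up to sign, retains a $2^{-qb}$ fraction of the advantage, and this character reads one parity of each entry.

Next, repeat each parity of entry $a$ exactly $\lceil Nw(a)\rceil$ times, and read a random copy. The length is at most $2^b(c+1)N$, and every position is read with probability at most $1/N$. The two cited results apply. ∎

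### A.6 Proof of Vulnerability Theorem 1

If $d_a\le t_k$, run a short $t_k$-private scheme on $k$ of the servers. In the other case, exponent $(t_k+1)/2$ is achieved by running the system of Security Theorem 2 on one server.

For the converse, let $t=t_k+1\le\min(d_a,k)$. Suppose a polynomial family has leakage at most $\delta=u^{-t/2-\gamma}$, where $0<\gamma<1$. Regard the destination as part of a request, and put each user's requests in random order. This gives exchangeable laws $P_i$ over a request set of polynomial size.

Fix a coalition $K$ of $d_a$ servers. Mask every request addressed outside $K$ by a new blank symbol. The coalition can generate the masked batch from its view, so the Decomposition Lemma applies to the masked laws. By (1),
$$\sum_s\sum_{|A|=t}\big|(\mu_{i,s}-\mu_{0,s})[A]\big|\le36\,\delta\,(8k^4u)^{t/2}=O(n^{-\gamma}).$$

The batch, together with a uniform $t$-element subset of the target's positions, equals $(s,A)$ with probability $\mu_{i,s}[A]/\binom kt$. Reading $s$ at $A$ in random order gives the $t$-marginal of the masked law. So the masked $t$-marginals of $P_i$ and $P_0$ are within $O(n^{-\gamma})$ in $\|\cdot\|_1$.

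Since $t\le d_a$, every $t$-tuple of requests is addressed entirely within some coalition. Masking for that coalition does not change the tuple's probability. Summing over the at most $2^d$ coalitions shows that the unmasked $t$-marginals are also within $O(n^{-\gamma})$.

Keep $m=\lfloor n^\gamma\rfloor$ random records and fix the others at random. Some outcome preserves the success. Give all the tables to each of $k$ servers, and send one request to each. Security Lemma 2 with $P_*=P_0$ now yields a short $t$-private family, contradicting $t>t_k$. ∎

### A.7 Proof of Vulnerability Theorem 2

Put $\delta'=\max\{\delta,2^{-u}\}$. If $\delta'>\rho/4$, there is nothing to prove. Otherwise take the table of Security Theorem 1, with $N=8uk$.

For any $W\subseteq[N]$, Fano's inequality gives $I(x_i;C(x)_W)\ge\mathrm{val}_i(W)^2/2$ bits. The records are independent, so these mutual informations sum to at most $b|W|$. Thus
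$$\mathbb E_i\,\mathrm{val}_i(W)\le\sqrt{2b|W|/n}.\tag{5}$$

Let $\lambda=\rho^2n/(64bN)$. Let $W$ consist of a set $T$ together with the positions hit by a Poisson$(\lambda N)$ number of uniform dummies. Then
$$\mathbb E|W|\le k+\lambda N\le\frac{\rho^2n}{32b}.$$

If $T\sim D_0$, the law of $W$ does not depend on $i$. By (5) and Jensen's inequality, the mean of $\mathrm{val}_i(W)$ over $i$ and $W$ is at most $\rho/4$. If $T\sim D_i$, monotonicity makes this mean at least $\rho/2$. So for some $i$, the two laws of $W$ are at distance at least $\rho/4$.

Security Lemma 1 and (2) now give
$$\frac\rho2\le\|D_i-D_0\|_{(\lambda)}\le\max\Big\{1,\Big(\frac{k^3}\lambda\Big)^{k/2}\Big\}\cdot\frac{160\,\delta'}\rho .$$
Substituting $\lambda/k^3=\rho^2n/(512bk^4u)$ finishes the proof. ∎

### A.8 Proof of Vulnerability Theorem 3

For $k=1$, the lower bound is Vulnerability Theorem 2. The upper bound is Security Theorem 2 with $t=0$ and $N=n$.

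**Upper bound for $k=2$.** Split the database into blocks of $h=\lfloor\frac13\log_2u\rfloor$ records, padding the last with zeros. Store all $2^h$ parities of each block. Then $N=\lceil n/h\rceil2^h\le u/8$ for large $n$.

To retrieve $x_i$, read a uniformly random pair of parities of its block that differ exactly in $x_i$. Every nonempty $A$ has $D_i[A]\le2^{1-h}$, and these numbers sum to $3$. Hence $\sum_{A\ne\emptyset}D_i[A]^2\le6\cdot2^{-h}$. With $\lambda=u/(8N)\ge1$,
$$\|D_i-D_j\|^2_{(\lambda)}\le\frac{12}{2^h\lambda}=O\Big(\frac n{hu}\Big).$$
Apply (3).

**Lower bound for $k=2$.** Suppose the leakage is at most $\delta=c\sqrt{n/(u\log u)}$. Apply Security Theorem 3 with $m=\lceil K\log u\rceil$, where the constants $K$ and $c$ are chosen below. For large $n$ we have $m\le n$ and $2^{-u}\le\delta\le\rho/4$.

We obtain a two-server scheme with success $\rho/4$. For each query $i$, the law $p_{i,j}$ of request $j$ is within $\tau_1=O(c\sqrt K)$ of a fixed law $p_{*,j}$.

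Let the user read nothing if either request $y_j$ has $p_{i,j}(y_j)>2p_{*,j}(y_j)$. On such requests $p_{i,j}\le2|p_{i,j}-p_{*,j}|$, so this happens with probability at most $4\tau_1$. Given $K$, choose $c$ so small that $4\tau_1\le\rho/8$.

Security Lemma 3 now applies with success $\rho/8$ and weights $2p_{*,j}$, whose total is $4$. It gives $m\le K_0\log u$, where $K_0$ depends only on $b$ and $\rho$. Choosing $K>K_0$ yields a contradiction. ∎

### A.9 Proof of Vulnerability Theorem 4

**(a) implies (b).** Part 2 of the Equivalence Theorem rules out $t_k=0$. So a short $1$-private $k$-server family exists. The probability of reading any entry of its table is independent of the query, and these probabilities sum to $k$. Security Lemma 3 gives (b).

**(b) implies (c).** By the Equivalence Theorem, it suffices to show that $t_k$ is unbounded. This follows from known transformations [11, 14], which we recall.

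By [11], a constant-query LDC of length $N$ has a decoder with constant advantage on every message and index, in which each query takes each value with probability at most $c/N$, for a constant $c\ge1$. Run this decoder with probability $1/(2c)$. Otherwise output a random bit, and send independent queries whose laws make each overall marginal uniform. The result is $1$-private.

Repeating with fresh servers and taking a majority reduces the worst-case error to any positive constant. The scheme remains short, with one-bit answers and constantly many servers.

Now suppose such schemes exist with privacy $t$ and arbitrarily small constant error. Run a $1$-private scheme, but fetch each of its answers from its table by a $t$-private scheme, using a separate group of servers for each answer. The result is short and has constantly many servers. By a union bound, its error can again be made arbitrarily small.

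A coalition of $2t+1$ servers has more than $t$ members in at most one group. Its view can therefore be generated from a single outer request, so the scheme is $(2t+1)$-private. Induction makes $t_k$ unbounded.

**(c) implies (a).** If $\beta_k>1/2$, some polynomial family has leakage at most $u^{-1/2}=n^{-1/2}\sqrt{n/u}$. ∎
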